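# Transferring squared-error risk from exponential families to two-moment varying-coefficient models above smoothness d/4

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized varying-coefficient models in which only the conditional mean and a known variance bound $\sigma^2V(\mu)$ are specified. The link is smooth, the random design is bounded and nondegenerate, and the coefficients are $\gamma$-Hölder functions of $d$ variables. For $\gamma>d/4$, every bounded estimator based on slightly fewer observations from a smooth reference family, whose Fisher information is at most the quasi-information, can be converted into an estimator for the two-moment model. Its squared-error risk grows by at most a factor $1+o(1)$ and a term of order $\exp(-n^c)$, at every parameter value and for every error law. No moment above the second is needed. In this sense an exponential family with variance $\sigma^2V$, when one exists, is least favourable for all bounded squared-error problems at once. Tests, and convex losses for scalar estimands, transfer within a factor $4+o(1)$, which cannot be reduced to one. For nondegenerate reference families the threshold $d/4$ is sharp. Below it, for a known product design with uniform index and an intercept, $n$ observations are worth $n^{8\gamma/(4\gamma+d)+o(1)}$ reference observations.

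**Keywords** Generalized varying-coefficient models · Quasi-likelihood · Least favourable family · Comparison of experiments · Signed kernels

**Mathematics Subject Classification** Primary 62G08; Secondary 62B15, 62C20

## 1 Introduction

The generalized linear models of Nelder and Wedderburn (1972) take the response from an exponential family. Wedderburn (1974) observed that their fitting equations involve only the mean and the variance. Quasi-likelihood has since been used on the understanding that knowing these two moments is about as good as knowing the family. For a finite-dimensional parameter this is supported by asymptotic normality (McCullagh 1983).

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,X,Y)\in[0,1]^d\times\mathbb R^p\times\mathbb R$. We consider the generalized varying-coefficient model

$$E(Y\mid U,X)=\mu=G\{b(U)^TX\},\qquad \operatorname{Var}(Y\mid U,X)\le\sigma^2V(\mu),\tag{1}$$

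where $G$ is the inverse link and $b=(b_1,\dots,b_p)^T$ is unknown. The conditional law of $Y$ is otherwise arbitrary and may change irregularly with $(U,X)$. The inequality includes the usual quasi-likelihood model and also allows a conservative working variance.

Local likelihood and quasi-likelihood fits were developed by Fan et al. (1995), Fan and Chen (1999) and Cai et al. (2000). Zhao et al. (2016) asked for efficient estimation of $b$ when the errors do not come from an exponential family. They obtained asymptotic normality of an iteratively weighted local fit under a fourth-moment condition. Such results concern one procedure. They do not cover the nonlinear and adaptive procedures on which nonparametric optimality often depends. Robust methods recover Gaussian performance under heavy tails in particular problems; see Catoni (2012), Lugosi and Mendelson (2019) and Li and Neykov (2026).

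Asymptotic equivalence treats all procedures together (Brown and Low 1996; Reiß 2008). The closest results are those of Grama and Nussbaum (1998, 2002), for a *known* response family and smoothness above $1/2$ in one dimension, and of Cai and Zhou (2009), who reduce unknown *symmetric* errors with a regular density to Gaussian errors above smoothness $3/4$. Equivalence results of this kind can fail at low smoothness (Efromovich and Samarov 1996; Brown and Zhang 1998). Moreover, under (1) alone no randomization can produce approximately exponential-family data of nearly the same size, even when $b$ is constant (Theorem 3(b)).

In this paper we show that Wedderburn's principle nevertheless holds for squared error. Under the conditions of Sect. 3, with smoothness above $d/4$, one data-dependent *signed* measure carries every bounded estimator from the exponential family to model (1), with asymptotically no increase in its risk function. If no exponential family has variance $\sigma^2V$, a variance-stabilized Gaussian model can be used instead. We also show that the threshold is sharp and, for a known product design, find the exponent of the loss in sample size below it.

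Section 2 constructs the estimator. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 The estimation process

Fix a *reference family* $(Q_\mu)$ of response distributions. The two main choices are:

- the natural exponential family with mean $\mu$ and variance $\sigma^2V(\mu)$, if it exists;
- the Gaussian family $N\{S(\mu),\sigma^2\}$ with $S'=V^{-1/2}$, which always exists.

The *reference model* has the same $b$ and the same law of $(U,X)$ as (1), but its response has law $Q_\mu$. We write $E_Q$ for expectation over $N$ independent observations from it, and $E_P$ for expectation over the $n$ actual observations. The derivatives $Q'_\mu,Q''_\mu$ are signed measures of total mass zero.

Let $\gamma$ be the smoothness of $b$ and let $\kappa>0$ be small. Put

$$\rho=\frac{\gamma}{2\gamma+d},\qquad m=\lceil n^\kappa\rceil,\qquad \varepsilon=n^{-\kappa/3},\qquad \delta=n^{\kappa-\rho}.$$

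We use two nested dyadic partitions of $[0,1]^d$: *cubes* of side $H\asymp n^{-1/(2\gamma+d)}$ and smaller *cells* of side $h$, with $h^d\asymp m/n$. On a cube or a cell, $z(u,x)$ denotes the vector of products of the coordinates of $x$ with the monomials in $u$ of degree less than $\gamma$, after that cube or cell is rescaled to $[0,1]^d$. Write $z_i=z(U_i,X_i)$.

### 2.1 A local quasi-likelihood pilot

Split the first $\lceil\varepsilon n\rceil$ observations into $m$ equal groups, discarding any remainder. For each group and each cube, solve

$$\sum_i z_i\{Y_i-G(\beta^Tz_i)\}=0,\tag{2}$$

taking $\beta=0$ if there is no unique solution. Then take coordinatewise medians over the groups, as in Nemirovsky and Yudin (1983). This defines a piecewise polynomial pilot $\hat b$. For the remaining observations put

$$\hat\eta_i=\hat b(U_i)^TX_i,\qquad \hat\mu_i=G(\hat\eta_i),\qquad R_i=Y_i-\hat\mu_i .$$

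Given the pilot and the design, $R_i$ has mean $\theta_i=\mu_i-\hat\mu_i$.

### 2.2 The signed bootstrap estimator

A parametric bootstrap would draw responses from $Q_{\hat\mu_i}$. The law that we want is

$$Q_{\mu_i}\approx Q_{\hat\mu_i}+\theta_iQ'_{\hat\mu_i}+\tfrac12\theta_i^2Q''_{\hat\mu_i}.$$

We estimate $\theta_i$ by $R_i$. Since $R_i^2$ may have infinite variance, we estimate $\theta_i^2$ from products of different observations.

Divide the remaining observations into three parts according to $i$ modulo 3. Within a cell let $\zeta_i=G'(\hat\eta_i)z_i$. For an index $i$, let $I'$ and $I''$ be the indices in its cell that belong to the other two parts. Define

$$A_i=\zeta_i^T\Big(\sum_{j\in I'}\zeta_j\zeta_j^T\Big)^{-1}\sum_{j\in I'}\zeta_jR_j,\qquad W_i=R_i(A_i+A_i^*)-A_iA_i^*,\tag{3}$$

where $A_i^*$ is computed like $A_i$ from $I''$.

Each bootstrap response is deleted with probability $\varepsilon$. With $\dagger$ denoting a deleted value, set

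$$F_i=(1-\varepsilon)Q_{\hat\mu_i}+\varepsilon\,(\text{unit mass at }\dagger),\qquad F_i'=(1-\varepsilon)Q'_{\hat\mu_i},\qquad F_i''=(1-\varepsilon)Q''_{\hat\mu_i}.$$

To a cell with index set $I$ we attach the signed measure

$$\Lambda_I=\bigotimes_{i\in I}(F_i+R_iF_i')+\frac12\sum_{i\in I}W_i\,F_i''\otimes\bigotimes_{j\in I\setminus\{i\}}F_j .\tag{4}$$

It has total mass one.

### 2.3 The complete procedure

Let $N=\lfloor(1-3\varepsilon)n\rfloor$, and let $T$ be any estimator designed for $N$ reference observations.

- **Step 1.** Compute the pilot and the quantities (3).
- **Step 2.** Form the product of the measures (4) over all cells.
- **Step 3.** Let $\Lambda_n$ be its image under the map that returns the first $N$ triples $(U_i,X_i,y_i)$ with $y_i\ne\dagger$. The map returns a fixed sample if there are fewer than $N$. If a quantity in (3) or (4) is undefined, let $\Lambda_n$ be the unit mass at that fixed sample.
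- **Step 4.** If $T$ takes values in a bounded closed convex subset $\mathcal A$ of a separable Hilbert space, put
$$\tilde T=\text{the projection of }\int T\,d\Lambda_n\text{ onto }\mathcal A.\tag{5}$$
If $\mathcal A=[a_0,a_1]\subset\mathbb R$, define also the median-type estimator
$$\check T=a_0+\operatorname{Leb}\{t\in\mathcal A:\Lambda_n(T>t)>1/2\}.\tag{6}$$

The measure $\Lambda_n$ does not depend on $T$. Its construction uses neither the error law nor the design law.

## 3 Asymptotic theory

We impose the following conditions.

**C1.** The density of $U$ lies between $c_0>0$ and $1/c_0$, $X$ lies in a compact set $\mathcal X$, and $E(XX^T\mid U)\succeq c_0I_p$.

**C2.** Each $b_j$ has $\gamma$-Hölder norm at most $L$, and $b(u)^Tx$ lies in a compact interval $J$ for all $u$ and all $x\in\mathcal X$.

**C3.** $G$ is infinitely differentiable with $G'\neq0$ on $J$, and $V$ is positive and infinitely differentiable near $M=G(J)$.

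**C4.** Model (1) holds with a known $\sigma$.

**C5.** The $Q_\mu$ have positive densities $q_\mu$ with respect to a common measure. For some $r_0>0$ and all $\mu\in M$, the map $t\mapsto q_t/q_\mu$ is infinitely differentiable from $(\mu-r_0,\mu+r_0)$ into $L^2(Q_\mu)$, and each derivative is bounded uniformly in $t$ and $\mu$. The Fisher information for $\mu$ is at most $1/\{\sigma^2V(\mu)\}$ on $M$.

We extend $G$ smoothly to $\mathbb R$ so that $|G'|$ is bounded away from zero and every derivative is bounded. The Gaussian family above satisfies C5. So does the exponential family, provided $M$ lies in the interior of its mean domain. Let $\mathcal P$ be the class of all laws satisfying C1–C4.

**Theorem 1** *Assume C1–C5, let $\gamma>d/4$, and take $\kappa$ sufficiently small. There are $c>0$ and $n_0$ such that the following statements hold for all $n\ge n_0$, all $P\in\mathcal P$, every set $\mathcal A$ as in Step 4, with diameter $D$, every $\mathcal A$-valued estimator $T$ and every $\psi\in\mathcal A$.*

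*(a) The estimator (5) satisfies*
$$E_P\|\tilde T-\psi\|^2\le(1+n^{-c})\,E_Q\|T-\psi\|^2+D^2e^{-n^c}.\tag{7}$$

*(b) If $\mathcal A$ is an interval, then for every convex $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$,*
$$E_P\,\ell(\check T-\psi)\le4(1+n^{-c})\,E_Q\,\ell(T-\psi)+e^{-n^c}\max_{|t|\le D}\ell(t).\tag{8}$$

Here $\psi$ may be any function of $b$ and of the design law, such as a whole coefficient curve, a value at a point, or a nonsmooth functional. The bounds hold separately for each $b$, so oracle inequalities and adaptation properties of $T$ are inherited. If $T$ is a test with values in $\{0,1\}$, so is $\check T$, and (8) bounds both error probabilities.

Restrict $b$ and the design law to any subset allowed by C1–C2, and let $\psi$ be an $\mathcal A$-valued estimand. Denote its minimax squared-error risk from $n$ observations by $\mathcal R_n^P$ in model (1) and by $\mathcal R_n^Q$ in the reference model.

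**Corollary 1** *Under the conditions of Theorem 1, suppose that the reference family is an exponential family with mean $\mu$ and variance $\sigma^2V(\mu)$. Then*
$$\mathcal R_n^Q\le\mathcal R_n^P\le(1+n^{-c})\mathcal R_N^Q+D^2e^{-n^c}.$$
*In particular, if $\mathcal R_n^Q\sim Cn^{-a}(\log n)^{a'}$ with $C>0$, then $\mathcal R_n^P/\mathcal R_n^Q\to1$.*

The first inequality holds because the family belongs to model (1), and the second follows from (7). Thus the exact minimax constants agree, whether or not they can be computed.

For rougher coefficients a transfer is still possible from a smaller reference sample.

**Theorem 2** *Assume C1–C5 and $0<\gamma\le d/4$. Let $U$ be uniform and independent of $X$, and let the law of $X$ be known. For every $0<\alpha<8\gamma/(4\gamma+d)$ there is a data-dependent signed measure $\Lambda_n$ for which the conclusions of Theorem 1 hold with $N=\lfloor n^\alpha\rfloor$.*

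The last theorem shows that the threshold and the exponent cannot be improved, and that the factor in (8) cannot be one.

**Theorem 3** *Assume C1–C5. Let $U$ be uniform and let the first coordinate of $X$ equal one. Suppose that $Q'_{\mu_0}$ and $Q''_{\mu_0}$ are linearly independent, where $\mu_0=G(\eta_0)$ for some interior point $\eta_0$ of $J$ with $|\eta_0|<L$.*

*(a) If $\liminf N/n^{8\gamma/(4\gamma+d)}>0$, there are finite sets of coefficient functions, depending on $n$, and $\{0,1\}$-valued estimands, with $\mathcal A=[0,1]$, such that*
$$\liminf(\mathcal R_n^P-\mathcal R_N^Q)>0.$$
*If $N/n^{8\gamma/(4\gamma+d)}\to\infty$, they can be chosen so that $\mathcal R_n^P\to1/4$ and $\mathcal R_N^Q\to0$.*

*(b) If $N/n\to1$, there are pairs of constant coefficient vectors for which the minimax testing error in model (1) eventually exceeds that in the reference model by a fixed positive amount.*

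*Both statements remain true if equality is required in (1).*

The independence condition holds for the Gaussian family and for every exponential family with at least three support points. In the setting of Theorem 3, a bound of the form (7) with $N\sim n$ is therefore possible if and only if $\gamma>d/4$.

Several ingredients of the proofs have precedents. Lou et al. (2024) use signed kernels as a step towards Markov kernels, whereas here the negative part is kept. The product argument in Lemma 1 is familiar from hypercontractivity (Beckner 1975), and the resulting comparison is akin to the less-noisy order of channels (Makur and Polyanskiy 2018). The correction $W_i$ and the exponent in Theorem 2 come from the estimation of integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995). The multiresolution truncation used for Theorem 2 follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Theorem 3(a) uses the standard random-sign mixture (Ingster and Suslina 2003).

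## 4 Examples

Throughout this section the conditions of Theorem 1 apply.

### 4.1 Gamma, Poisson and Gaussian references

For $V(\mu)=\mu^2$, the form used in the simulations of Zhao et al. (2016), Corollary 1 applies with the gamma family of shape $\sigma^{-2}$. For $V(\mu)=\mu$ it applies with $\sigma^2$ times a Poisson variable. In both cases $M$ must lie in $(0,\infty)$.

Theorem 1 also compares an exponential family with $N\{S(\mu),\sigma^2\}$ in both directions. One direction is immediate. For the other, the Gaussian model satisfies (1) with inverse link $S\circ G$ and $V\equiv1$, and the exponential family has information $\sigma^{-2}$ for the parameter $S(\mu)$. For squared error, and up to a vanishing fraction of the sample, the correspondence of Grama and Nussbaum (1998) thus holds for varying coefficients of any smoothness above $d/4$.

### 4.2 Deviation bounds

Suppose that a bounded reference estimator of $\psi=b_j(u_0)$ satisfies $Q(|T-\psi|>B+sx)\le2e^{-x^2/2}$ for all $x>0$. Apply (8) with $\ell(t)=(|t|-B-sx)_+$, whose reference risk is at most $2se^{-x^2/2}/x$. Markov's inequality gives

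$$P\{|\check T-\psi|>B+s(x+1/x)\}\le8(1+n^{-c})e^{-x^2/2}+(Dx/s)e^{-n^c}.$$

Hence the Gaussian tail exponent is retained with only a second moment, as long as the last term is negligible.

### 4.3 Unknown dispersion

Suppose instead that equality holds in (1) with $\sigma$ unknown in a compact subset of $(0,\infty)$, and that $E(|Y|^{2+\iota}\mid U,X)$ is bounded for some $\iota>0$. Set aside $2\lceil\varepsilon n\rceil$ observations. Compute a pilot from one half, and average $\min\{(Y-\hat\mu)^2/V(\hat\mu),n^{1/4}\}$ over the other.

When the pilot is accurate in the sense of Lemma 2, this average has conditional mean $\sigma^2+O(\delta+n^{-\iota/8})$. By Hoeffding's inequality it is within $n^{-1/8}$ of that mean, except with probability $2\exp(-2\varepsilon n^{1/4})$. Adding a small negative power of $n$ gives $\hat\tau^2$ with $\sigma\le\hat\tau\le\sigma+n^{-c}$, except with probability $O(e^{-n^c})$.

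Now apply Theorem 1 conditionally to the remaining data, with the Gaussian reference of standard deviation $\hat\tau$. The bounds (7) and (8) follow, with $N\sim n$ and with the reference risk replaced by its supremum over noise levels in $[\sigma,\sigma+n^{-c}]$.

## 5 Concluding remarks

Under C1–C5 and above smoothness $d/4$, replacing an exponential family by its first two moments costs asymptotically nothing in squared error, for any bounded estimand. Below $d/4$ the cost can be a power of the sample size.

The results have three limitations. The integral (5) is explicit but high-dimensional and signed, and no efficient algorithm for it is claimed. When no exponential family has variance $\sigma^2V$, the Gaussian model gives an upper bound on the risk, and we do not claim a matching lower bound. Finally, the best constant in (8) is only shown to lie in $(1,4]$.

## Appendix

The constants $c,C$ may change from line to line. They depend only on the quantities in C1–C5 and on $\kappa$ and $\alpha$. The sample size $n$ is taken large.

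### Three lemmas

**Lemma 1** *Let $\Pi,\Pi_k$ be probability measures.*

*(i) Let $\Lambda_k$ be finitely many independent random finite signed measures such that $E(\int\phi\,d\Lambda_k)^2\le K_k\int\phi^2d\Pi_k$ for all bounded real $\phi$. Then, for all bounded $\phi$ with values in a separable Hilbert space,*
$$E\Big\|\int\phi\,d\bigotimes_k\Lambda_k\Big\|^2\le\Big(\prod_kK_k\Big)\int\|\phi\|^2\,d\bigotimes_k\Pi_k .$$

*(ii) Let $\Lambda$ have total mass one and density $\mathcal L$ with respect to $\Pi$, with $E\|\mathcal L\|^2<\infty$, all norms being in $L^2(\Pi)$. Suppose that $\|E\mathcal L-1\|\le\beta$ and that, for some $0<s\le1$, $\operatorname{Var}\langle\phi,\mathcal L\rangle\le(1-s)\|\phi\|^2$ for all $\phi$. Then*
$$E\Big(\int\phi\,d\Lambda\Big)^2\le(1+\beta^2/s)\|\phi\|^2.$$

*Proof* (i) Let $\phi$ be real and condition on all factors except the first. The second moment is then at most
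$$K_1\int\Big\{\int\phi(y_1,\cdot)\,d\bigotimes_{k\ge2}\Lambda_k\Big\}^2\Pi_1(dy_1).$$
Take expectations and use induction. For Hilbert-valued $\phi$, sum over an orthonormal basis.

(ii) Write $\phi=a+\phi_0$ with $\int\phi_0\,d\Pi=0$. Since $\int\phi\,d\Lambda=a+\langle\phi_0,\mathcal L\rangle$, its second moment is at most
$$(|a|+\beta\|\phi_0\|)^2+(1-s)\|\phi_0\|^2 .$$
By the Cauchy–Schwarz inequality the first term is at most $(1+\beta^2/s)(a^2+s\|\phi_0\|^2)$. The claim follows because $\|\phi\|^2=a^2+\|\phi_0\|^2$. ∎

**Lemma 2** *Under C1–C4, for every $\gamma>0$ and $\kappa<\rho$,*
$$P\{\sup_u|\hat b(u)-b(u)|>\delta\}\le Cne^{-m/8}.$$

*Proof* Fix a cube and a group. Let $n_g\asymp n^{2\rho-4\kappa/3}$ be the group size times $H^d$, and let $\Phi(\beta)$ be the left side of (2) divided by $n_g$. Taylor's theorem gives $\beta^*$ with $|\beta^{*T}z(u,x)-b(u)^Tx|\le CH^\gamma$ on the cube. By C4,
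$$E|\Phi(\beta^*)|^2\le C(H^{2\gamma}+n_g^{-1}).$$

By C1 and Chebyshev's inequality, $n_g^{-1}\sum z_iz_i^T\succeq cI$ with probability tending to one. On this event $\Phi$ or $-\Phi$ is the gradient of a strongly convex function. It therefore has a unique zero, which lies within $C|\Phi(\beta^*)|$ of $\beta^*$.

Hence each group has error at most $Cn^{-\rho+2\kappa/3}=o(\delta)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups do so, except with probability $e^{-m/8}$. The coordinatewise median then has error $o(\delta)$. A union bound over the cubes completes the proof. ∎

**Lemma 3** *Let $\Lambda_n$ have total mass one. Suppose that for each $P$ there is an event $\mathcal G$ with $P(\mathcal G^c)\le e_n$ such that*
$$E_P\Big[1_{\mathcal G}\Big\|\int\phi\,d\Lambda_n\Big\|^2\Big]\le K_n\big(E_Q\|\phi\|^2+e_n\sup\|\phi\|^2\big)\tag{9}$$
*for all bounded Hilbert-valued $\phi$, where $K_n=1+O(n^{-c})$ and $e_n=O(e^{-n^c})$. Then (7) and (8) hold, with a smaller $c$.*

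*Proof* For (7), take $\phi=T-\psi$. Projection onto $\mathcal A$ does not increase the distance to $\psi$, and the loss on $\mathcal G^c$ is at most $D^2$.

For (8), define the following subsets of $\mathcal A$:
$$B_+=\{t>\psi:\Lambda_n(T>t)>1/2\},\qquad B_-=\{t<\psi:\Lambda_n(T\le t)\ge1/2\}.$$
Then $\check T-\psi=\operatorname{Leb}(B_+)-\operatorname{Leb}(B_-)$. Since $|\ell'|$ increases with the distance from zero on each side,
$$\ell(\check T-\psi)\le\ell\{\operatorname{Leb}(B_+)\}+\ell\{-\operatorname{Leb}(B_-)\}\le\int_{B_+\cup B_-}|\ell'(t-\psi)|\,dt .$$
For $t>\psi$, Markov's inequality and (9) with $\phi=1\{T>t\}$ give
$$P(\mathcal G,\ t\in B_+)\le4K_n\{Q(T>t)+e_n\}.$$
For $t<\psi$ the same bound holds for $B_-$, with $Q(T\le t)$. Integrating against $|\ell'(t-\psi)|$ gives $4K_nE_Q\ell(T-\psi)+Ce_n\max_{|t|\le D}\ell(t)$. The event $\mathcal G^c$ adds at most $e_n\max_{|t|\le D}\ell(t)$. ∎

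### Proof of Theorem 1

Let $\mathcal G$ be the event that $\sup|\hat b-b|\le\delta$ and that, in every cell, each of the three parts has at most $Cm$ points and satisfies $\sum z_iz_i^T\succeq cmI$. By C1 the expectation of this matrix is bounded below by a multiple of $mI$. Bernstein's inequality, applied to the counts and the matrix entries, and Lemma 2 give $P(\mathcal G^c)\le Cne^{-cm}$.

Condition on the pilot sample and on all design points, and assume that $\mathcal G$ holds. The measures $\Lambda_I$ are then well defined and independent. We take $\kappa<\rho/2$, so that $m\delta\to0$, and verify the conditions of Lemma 1(ii) for one cell $I$.

Let $\Pi_i$ be defined like $F_i$, with the true $\mu_i$ in place of $\hat\mu_i$, and let $\Pi_I=\bigotimes_{i\in I}\Pi_i$. Let $f_i,f_i',f_i''$ be the densities of $F_i,F_i',F_i''$ with respect to $\Pi_i$. The last two have mean zero. Norms of functions, and $O(\cdot)$ terms for functions, refer to $L^2(\Pi_I)$. The norm of a product of functions of distinct coordinates is the product of their norms.

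Since $|\theta_i|\le C\delta$, C5 and Taylor's theorem give
$$f_i=1+O(\delta),\qquad \|f_i''\|\le C,\qquad g_i:=f_i+\theta_if_i'=1-\tfrac12\theta_i^2f_i''+O(\delta^3).\tag{10}$$
Let $v_i$ be the conditional variance of $Y_i$. The variance bound in C4 and the information bound in C5 give
$$v_i\|f_i'\|^2\le1-\varepsilon+C\delta<1.\tag{11}$$
The density of $\Lambda_I$ is $\mathcal L=\mathcal L_1+\mathcal L_2$, where
$$\mathcal L_1=\prod_{i\in I}\{g_i+(Y_i-\mu_i)f_i'\},\qquad \mathcal L_2=\frac12\sum_{i\in I}W_if_i''\prod_{j\ne i}f_j .$$

*The bias.* On the cell, $\hat b$ is a polynomial of degree less than $\gamma$, and $b$ is within $Ch^\gamma$ of such a polynomial. Hence $\theta_j=\zeta_j^T\beta_I+O(h^\gamma+\delta^2)$ for some vector $\beta_I$ and all $j\in I$. The weights defining $A_i$ in (3) are $O(1/m)$ and reproduce $\zeta_i^T\beta_I$ exactly. Thus $EA_i-\theta_i$ and $EA_i^*-\theta_i$ are $O(h^\gamma+\delta^2)$. As $R_i,A_i,A_i^*$ are independent,
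$$EW_i=\theta_i^2-(\theta_i-EA_i)(\theta_i-EA_i^*)=\theta_i^2+O(h^{2\gamma}+\delta^4).$$
By (10),
$$E\mathcal L_1=\prod_i g_i=1-\frac12\sum_i\theta_i^2f_i''+O(m\delta^3+m^2\delta^4),$$
$$E\mathcal L_2=\frac12\sum_i\theta_i^2f_i''+O(m^2\delta^3+mh^{2\gamma}).$$
The quadratic terms cancel, and
$$\|E\mathcal L-1\|\le C(m^2\delta^3+mh^{2\gamma}).\tag{12}$$

*The variance of $\mathcal L_1$.* For $B\subset I$ let $f_B'=\prod_{i\in B}f_i'$. These functions are mutually orthogonal. Let $\mathcal D_i$ be the operator on $L^2(\Pi_i)$ that maps $1$ to $g_i$ and fixes the functions of mean zero, and let $\mathcal D=\bigotimes_i\mathcal D_i$. Then $\|\mathcal D\|\le(1+C\delta^2)^{Cm}\le1+C\delta$. By independence of the errors,
$$\operatorname{Var}\langle\phi,\mathcal L_1\rangle=\sum_{B\neq\emptyset}\Big(\prod_{i\in B}v_i\Big)\langle\mathcal D^*\phi,f_B'\rangle^2 .$$
Bessel's inequality and (11) yield
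$$\operatorname{Var}\langle\phi,\mathcal L_1\rangle\le(1-\varepsilon+C\delta)\|\phi\|^2.\tag{13}$$

*The variance of $\mathcal L_2$.* Write $\langle\phi,\mathcal L_2\rangle=\sum_ia_iW_i$ with $a_i=\frac12\langle\phi,f_i''\prod_{j\neq i}f_j\rangle$. The operator defined like $\mathcal D$, with $f_i$ in place of $g_i$, has norm at most $(1+C\delta)^{Cm}\le C$. The $f_i''$ are orthogonal, so $\sum a_i^2\le C\|\phi\|^2$.

The sum $\sum a_iW_i$ consists of nine bilinear forms $R^TBR^*$, where $R$ and $R^*$ are the residual vectors of two different parts. For the terms $R_iA_i$ and $R_iA_i^*$, the entries in row $i$ of the matrix $B$ are $O(|a_i|/m)$. For the terms $A_iA_i^*$, all entries are $O(\sum_i|a_i|/m^2)$. In both cases the Frobenius norm satisfies $\|B\|_F^2\le C\sum a_i^2/m$.

Moreover $ERR^T\preceq(C+Cm\delta^2)I\preceq CI$, and likewise for $R^*$. By independence, $E(R^TBR^*)^2\le C\|B\|_F^2$. Therefore
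$$\operatorname{Var}\langle\phi,\mathcal L_2\rangle\le C\|\phi\|^2/m.\tag{14}$$

*Conclusion.* Both $\delta$ and $m^{-1/2}$ are $o(\varepsilon)$. Adding the standard deviations in (13) and (14) gives $\operatorname{Var}\langle\phi,\mathcal L\rangle\le(1-\varepsilon/2)\|\phi\|^2$. There are $O(n/m)$ cells. By (12) and Lemma 1, the product of the $\Lambda_I$ satisfies the inequality of Lemma 1(i) with a constant $K_n\ge1$ such that
$$\log K_n\le\frac{Cn}{\varepsilon}(m^3\delta^6+mh^{4\gamma})\le Cn^{1-6\rho+10\kappa}+Cn^{1-4\gamma/d+(2+4\gamma/d)\kappa}.$$
The condition $\gamma>d/4$ is equivalent to $\rho>1/6$. Both exponents are therefore negative for small $\kappa$.

The measure $\bigotimes_I\Pi_I$ does not depend on the pilot. Averaged over the design, it generates independent reference observations, each deleted independently with probability $\varepsilon$. By Hoeffding's inequality at least $N$ survive, except with probability $\exp(-c\varepsilon^2n)$. In that case the first $N$ survivors form a reference sample. Taking expectations of the conditional inequality, and dropping $1_{\mathcal G}$ on its right side, gives (9). Lemma 3 completes the proof. ∎

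### Proof of Theorem 2

Use the same pilot and cells, with $\kappa\le\min(\rho/2,1/4)$. Let $\mathcal G$ be the event that $\sup|\hat b-b|\le\delta$ and that every cell contains at least $cm$ of the remaining observations. Then $P(\mathcal G^c)\le Cne^{-cm}$. Condition on the pilot sample and on the cell memberships, and assume $\mathcal G$. Within a cell the observations are independent, and $U$ has the uniform law $\lambda$ on the cell.

*Expansion of one reference observation.* Let $\nu$ be the law of $X$ and put $\Psi(\beta)=\int xG(\beta^Tx)\,\nu(dx)$. By C1 and C3, $\Psi$ is a smooth diffeomorphism of $\mathbb R^p$, and all derivatives of $\Psi$ and $\Psi^{-1}$ are bounded. Let $\hat\beta$ be the value of $\hat b$ at the centre of the cell, and set
$$Z=XY-\Psi(\hat\beta),\qquad \xi(u)=E(Z\mid U=u)=\Psi\{b(u)\}-\Psi(\hat\beta).$$
Then $E(|Z|^2\mid U)\le C$ and $\xi$ has bounded $\gamma$-Hölder norm. On the cell, $|\xi|\le C(\delta+h^{\min(\gamma,1)})\le Cn^{-c_1}$, where $c_1>0$ does not depend on $\kappa$. Fix an integer $K\ge1/c_1$.

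For small $s\in\mathbb R^p$, let $F_s$ be the law of $(X,Y)$ in the reference model with constant coefficient $\Psi^{-1}\{\Psi(\hat\beta)+s\}$. A reference observation in the cell has law $\Pi=\lambda(du)F_{\xi(u)}(dx,dy)$. By C5, in multi-index notation,
$$F_{\xi(u)}=\sum_{|j|\le K}\xi(u)^jF^{(j)}+O(1/n),\qquad F^{(j)}=\partial_s^jF_s|_{s=0}/j! .\tag{15}$$
Here a signed measure is normed by its density in $L^2(F_{\xi(u)})$. The $F^{(j)}$ are known, have bounded norms, and have mass zero for $j\ne0$.

*Estimation of the monomials.* Let $P_l$ be the orthogonal projection in $L^2(\lambda)$ onto piecewise polynomials of degree less than $\gamma$ on dyadic subcubes of side $h2^{-l}$. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$, with kernels $\Delta_l(u,u')$. Let $w_0=1$ and $w_l=(h2^{-l})^\gamma$ for $l\ge1$. Then
$$\xi=\sum_l\Delta_l\xi,\qquad|\Delta_l\xi|\le Cw_l,\qquad\int\Delta_l(u,u')^2\lambda(du')\le C2^{dl}.$$

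Set $t=n^{-\alpha/2-\kappa}$. From $r\le K$ observations in the cell, estimate the monomial $\xi_{j_1}(u)\cdots\xi_{j_r}(u)$ by
$$\sum_{l_1,\dots,l_r:\ w_{l_1}\cdots w_{l_r}\ge t}\ \prod_{i=1}^rZ_{i,j_i}\Delta_{l_i}(u,U_i).\tag{16}$$
The sum has $O(\log^Kn)$ terms. Its bias is uniformly at most
$$Ct^{1-\kappa}\Big(\sum_lw_l^{1-\kappa}\Big)^r\le CN^{-1/2}n^{-\kappa/4}.$$

Integrate one term of (16) against $\varphi\in L^2(\lambda)$, and label the indices so that $l_1$ is the largest. Condition on observations $2,\dots,r$ and use the fact that $\Delta_{l_1}$ is a contraction. Averaging then bounds the second moment by $C\|\varphi\|^22^{d(l_2+\dots+l_r)}$.

If exactly $k\ge1$ of the indices are nonzero, the restriction in (16) gives
$$2^{d(l_2+\dots+l_r)}\le\big(h^dt^{-d/(\gamma k)}\big)^{k-1}\le Cn^{(k-1)(x/k-1)+K\kappa},\qquad x=(\alpha/2+\kappa)d/\gamma .$$
For small $\kappa$ we have $x<4$. Hence $(k-1)(x/k-1)\le(x/2-1)_+$ for every $k\ge1$.

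Substitute (16) into the polynomial in (15) and multiply by $\lambda(du)$. This produces, from $K$ observations, a signed measure $\Lambda^{(1)}$ of mass one. For $\phi\in L^2(\Pi)$, the function $u\mapsto\int\phi(u,\cdot)\,dF^{(j)}$ has $L^2(\lambda)$-norm at most $C\|\phi\|$. The density $\mathcal L$ of $\Lambda^{(1)}$ with respect to $\Pi$ therefore satisfies
$$\|E\mathcal L-1\|\le\beta_1:=CN^{-1/2}n^{-\kappa/4},\qquad E\langle\phi,\mathcal L\rangle^2\le\Gamma\|\phi\|^2,\qquad\Gamma=n^{(x/2-1)_++(K+1)\kappa}.$$

*Assembly of the cells.* Let $\pi=2Nh^d$. The exponent of $n$ in $\pi\Gamma$ is
$$\alpha-1+\{\alpha d/(4\gamma)-1\}_++O(\kappa).$$
It is negative for small $\kappa$, because $\alpha<8\gamma/(4\gamma+d)\le1$. Thus $\pi\Gamma\to0$.

Each cell supplies $k_0=\lfloor cm/K\rfloor$ independent copies $\Lambda^{(1)},\dots,\Lambda^{(k_0)}$. Let $(p_k)$ be the law of $\min\{\operatorname{Poisson}(\pi),k_0\}$, so that $p_k\le\pi^k$. On the disjoint union of the spaces of $k$-tuples define
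$$\Lambda_I=\sum_kp_k\,\Lambda^{(1)}\otimes\dots\otimes\Lambda^{(k)},\qquad\Pi_I=\sum_kp_k\,\Pi^{\otimes k}.$$

The term $k=0$ is not random. For $\phi=(\phi_k)\in L^2(\Pi_I)$, Lemma 1(i) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\int\phi\,d\Lambda_I\le\Big(\sum_{k\ge1}p_k\Gamma^{k/2}\|\phi_k\|\Big)^2\le\|\phi\|^2\sum_{k\ge1}(\pi\Gamma)^k\le\tfrac12\|\phi\|^2 .$$
The squared bias of the density of $\Lambda_I$ is at most
$$\sum_kp_k\{(1+\beta_1^2)^k-1\}\le e^{\pi\beta_1^2}-1.$$
Lemma 1 therefore applies to the product over the $h^{-d}$ cells, with $\log K_n\le CN\beta_1^2\le Cn^{-\kappa/2}$.

Let $\Lambda_n$ be the image of this product under the following Markov kernel: pool all points, permute them at random, and keep the first $N$, returning a fixed sample if there are too few. Without the cap $k_0$, the measure $\bigotimes\Pi_I$ would generate a Poisson$(2N)$ number of independent reference observations. The cap is exceeded in some cell, or there are fewer than $N$ points, with probability at most $Cn\pi^{k_0}+e^{-cN}$. Jensen's inequality now gives (9), and Lemma 3 applies. ∎

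### Proof of Theorem 3

Take $b_2=\dots=b_p=0$, and fix $s>0$ with $s^2<\sigma^2V(\mu_0)$.

(a) Let $h\sim\tau n^{-2/(4\gamma+d)}$, where $1/h$ is an integer and $\tau>0$ is small. Let $B$ be smooth and supported in $(0,1)^d$, with $\int B^2=1$, and let $B_k$ be its rescaled copy on the $k$th cube of side $h$. Consider
$$\mu\equiv\mu_0\quad(\psi=0),\qquad\mu_\omega=\mu_0+a\sum_k\omega_kB_k\quad(\psi=1),$$
where $\omega_k=\pm1$ and $a=c_2h^\gamma$. For a small constant $c_2$, the functions $b_1=G^{-1}(\mu)$ satisfy C2.

In model (1), let $Y$ take the two values $\mu_0\pm s$ with the required mean. Its variance is at most $s^2\le\sigma^2V(\mu)$, and its likelihood ratio is $1+(y-\mu_0)(\mu-\mu_0)/s^2$. Let $p_0$ be the null density of the sample and $p_1$ the uniform mixture over $\omega$. With $\omega'$ an independent copy of $\omega$,
$$1+\chi^2(p_1,p_0)=E(1+a^2h^d\omega^T\omega'/s^2)^n\le\exp\{n^2a^4h^d/(2s^4)\}\le\exp(C\tau^{4\gamma+d}).$$
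The Bayes risk with equal prior weights gives
$$\mathcal R_n^P\ge\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14-\frac{\chi^2(p_1,p_0)}8\ge\frac14-C\tau^{4\gamma+d}.\tag{17}$$

The measures $Q_{\mu_0},Q'_{\mu_0},Q''_{\mu_0}$ are linearly independent, since only the first has nonzero mass. Hence some bounded function $w$ has integrals $0,0,2$ against them. In the reference model, the average $\bar w$ of the $w(Y_i)$ has variance at most $C/N$. Its mean is zero under the null, and is $a^2\{1+o(1)\}$ uniformly in $\omega$ under the alternatives.

For $0\le\lambda\le1$, the estimator $\frac12+\lambda(\bar w/a^2-\frac12)$, clipped to $[0,1]$, has risk at most $(1-\lambda)^2/4+C\lambda^2/(Na^4)+o(1)$. Optimizing over $\lambda$ gives
$$\mathcal R_N^Q\le\big\{4+c\,\tau^{4\gamma}N/n^{8\gamma/(4\gamma+d)}\big\}^{-1}+o(1).\tag{18}$$
Since $\tau^{4\gamma+d}=o(\tau^{4\gamma})$ as $\tau\to0$, a small fixed $\tau$ in (17) and (18) proves the first claim. Letting $\tau\to0$ slowly proves the second, because the constant estimator $1/2$ has risk $1/4$.

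(b) Take $\mu=\mu_0\pm\tau/\sqrt n$. In model (1), let $Y=\mu_0\pm s^2\sqrt n/\tau$, with the corresponding sign, with probability $\tau^2/(s^2n)$, and let $Y=\mu_0$ otherwise. This law has the required mean and variance at most $s^2$. Under both hypotheses all responses equal $\mu_0$ with probability at least $1-\tau^2/s^2$. Every test therefore has maximal error at least $\frac12-\tau^2/(2s^2)$.

In the reference model, choose a bounded $w$ with $\int w\,dQ_{\mu_0}=0$ and $\int w\,dQ'_{\mu_0}=1$, and use the sign of $\sum w(Y_i)$. By the central limit theorem, both error probabilities have limits at most $\frac12-c\tau$ for small $\tau$. A small fixed $\tau$ proves the claim.

Finally, to obtain equality in (1), mix each conditional law above, with weight $n^{-2}$, with a two-point law symmetric about $\mu$ whose spread supplies the missing variance. The law of the sample changes by at most $1/n$ in total variation, so both lower bounds remain valid. ∎
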